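# The Exchange Rate Between Modes and Rank in Low-Rank Mixture Approximations of the Gaussian Score

Claude

*Autonomous unpublished manuscript*

## Abstract

Gaussian mixtures with low-rank modes are a useful description of the scores learned by diffusion models, and experiments show that extra modes can make up for lost rank. Here, we determine the rate of this exchange for Gaussian data. Let the dimension $D$ grow with a convergent covariance spectrum, and allow $e^{RD}$ modes of rank $\alpha D$, where $\alpha>0$ is below the nonzero mass of the limiting spectrum. At a fixed noise scale, the smallest fraction of unexplained score variance has three phases, separated by explicit thresholds $R_1<R_2$. It is of order $1$ below $R_1$, of order exactly $1/D$ between the thresholds, and exponentially small above $R_2$. In the middle phase, the best total variation distance tends neither to $0$ nor to $1$. The thresholds are found by raising the top $\alpha D$ eigenvalues to a common floor, until they carry the whole trace ($R_1$) or the whole Frobenius norm ($R_2$). When the trace is $O(D)$, fitting by k-means and population PCA within clusters leaves a constant fraction unexplained up to a third, strictly larger rate. The first threshold remains sharp for non-Gaussian data with bounded spectrum and asymptotically Gaussian score. We also prove a finite-dimensional lower bound for all data with finite covariance.

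## 1 Introduction

Diffusion models generate samples by following the score of a noised data distribution. Wang and Vastola (2024) showed that learned scores are close to the score of one Gaussian at high noise, and are better described by Gaussian mixtures at lower noise. When they restricted the rank of each mode, they found that modes and rank could be traded. On CIFAR-10 at noise scale $0.1$, for example, 200 modes of rank 384 did as well as 10 modes of rank 1024. They read this as a sign of a curved data manifold assembled from flat pieces.

How many modes is one unit of rank worth when there is no curvature at all? Put differently, how many rank-$r$ Gaussians does it take to imitate the score of a single Gaussian? The two extremes are classical. With one mode, the problem is principal component analysis (PCA). With rank zero, it is soft covering, where the logarithm of the number of points must exceed the mutual information between clean and noisy data (Wyner, 1975; Han and Verdú, 1993).

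A natural guess combines the two: keep the top $r$ principal components in every mode, and cover the other directions with the centers. We show that this guess is wrong by an exponential factor. Efficient modes lie in random subspaces and have *more* variance there than the data. We also find that the single threshold of soft covering splits in two.

### 1.1 Main contributions

- For Gaussian data and rank proportional to dimension, we find both thresholds and the three phases they separate. (Sec. 3)
- We prove a lower bound for all data with finite covariance. We deduce that the first threshold is sharp whenever the spectrum is bounded and the Gaussian score approximation is asymptotically exact. (Sec. 4)
- For Gaussian data with trace $O(D)$, we show that k-means with population PCA needs exponentially more modes than necessary. (Sec. 5)

Complete proofs are in Appendix A.

## 2 Mathematical formulation

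### 2.1 Scores and low-rank mixtures

Let $X\in\mathbb R^D$ be centered data with covariance $\Sigma$, and let $p$ be the density of $X+\sigma Z$, with $Z$ an independent standard Gaussian. We choose units so that $\sigma=1$. The eigenvalues $\lambda_1\ge\dots\ge\lambda_D\ge0$ of $\Sigma$ are then signal-to-noise ratios. Write $C=I+\Sigma$.

**Low-rank mixture model.** A $(K,r)$-mixture has at most $K$ Gaussian modes, each with covariance of rank at most $r$. After noising, its density is
$$
q=\sum_i\pi_iq_i,\qquad q_i=\mathcal N(m_i,C_i),\qquad C_i=I+S_i,\quad S_i\succeq0,\quad \operatorname{rank}S_i\le r .
$$
Weights, centers, orientations and variances are unrestricted.

**Error measures.** We use the mean squared score error and the fraction of unexplained variance,
$$
F(p\|q)=\mathbb E_p|\nabla\log p-\nabla\log q|^2,\qquad
\mathrm{FUV}(q)=\frac{F(p\|q)}{\mathbb E_p|\nabla\log p|^2}.
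$$
The denominator lies between $\operatorname{tr}C^{-1}$ and $D$. Let $\mathcal E$ and $\mathcal T$ be the infima of $\mathrm{FUV}(q)$ and of $\mathrm{TV}(p,q)=\frac12\int|p-q|$ over all $(K,r)$-mixtures.

### 2.2 Three spectral budgets

Let $1\le r<\operatorname{rank}\Sigma$. For $j=1,2$, define the *floor* $\theta_j>0$ by
$$
\sum_{k\le r}\max(\lambda_k,\theta_j)^j=\sum_{k\le D}\lambda_k^j,
\qquad\text{equivalently}\qquad
\sum_{k\le D}\min\{1,(\lambda_k/\theta_j)^j\}=r. \tag{1}
$$
The budgets, which will be compared with $\log K$, are
$$
L_j=\frac12\log\det C-\frac12\sum_{k\le r}\log\big(1+\max(\lambda_k,\theta_j)\big),
\qquad
L_\infty=\frac12\sum_{k>r}\log(1+\lambda_k).
$$
The natural guess from the introduction is $\log K\approx L_\infty$.

**Proportional regime.** By this we mean that $D\to\infty$, the empirical distribution of the $\lambda_k$ converges weakly to a probability measure $\nu$ on $[0,\infty)$, and
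$$
r/D\to\alpha\in\big(0,\nu((0,\infty))\big),\qquad (\log K)/D\to R\in[0,\infty).
$$
The spectrum need not be bounded. In this regime $\theta_j$ converges to the root $\theta_j^*$ of $\int\min\{1,(\lambda/\theta)^j\}\,d\nu=\alpha$, and $L_j/D$ converges to
$$
R_j=\frac12\int_{\lambda<\theta_j^*}\Big[\log(1+\lambda)-(\lambda/\theta_j^*)^j\log(1+\theta_j^*)\Big]\,d\nu(\lambda). \tag{2}
$$
Likewise $L_\infty/D$ has a limit $R_\infty$, and $0<R_1<R_2<R_\infty$ (Appendix A.1).

## 3 The trade-off between modes and rank has two sharp thresholds

### 3.1 Exact thresholds for the Gaussian model

**Theorem 1.** *For Gaussian data in the proportional regime, the following hold.*

1. *If $R<R_1$, then $\mathcal E=\Theta(1)$ and $\mathcal T\to1$.*
2. *If $R_1<R<R_2$, then $\mathcal E=\Theta(1/D)$ and $0<\liminf\mathcal T\le\limsup\mathcal T<1$.*
3. *If $R>R_2$, then $\mathcal E$ and $\mathcal T$ are at most $e^{-cD}$, for some $c>0$ and all large $D$.*

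### 3.2 Interpreting the thresholds

**White data.** If $\Sigma=\lambda I$, all three rates have the form $\frac12\log(1+\lambda)-\frac\alpha2\log(1+\theta)$, where $\theta$ is the variance of a mode within its subspace.

| Rate | Mode variance $\theta$ | Quantity that the mode matches | Value at $\lambda=1$, $\alpha=\frac12$ |
|---|---|---|---|
| $R_1$ | $\lambda/\alpha$ | trace | 0.072 |
| $R_2$ | $\lambda/\sqrt\alpha$ | Frobenius norm | 0.126 |
| $R_\infty$ | $\lambda$ | operator norm | 0.173 |

**The first threshold comes from the radius of the data shell.** Noisy Gaussian data lie on a thin shell. A wider mode covers more of it, so fewer modes are needed. A mode can be widened until it carries the whole trace. Beyond that point, its samples lie outside the shell.

**The second threshold comes from the thickness of the shell.** Putting the same variance into fewer directions makes the squared norm fluctuate more. Once a mode exceeds the Frobenius norm of $\Sigma$, its shell is too thick, and mixing cannot make it thinner. Only the radial part of the score needs to be wrong, which explains the plateau at $1/D$.

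**The advantage grows at high noise.** For white data with $\lambda\to0$ at fixed $\alpha$,
$$
R_1\sim\frac{1-\alpha}{4\alpha}\lambda^2,\qquad R_2\sim\frac{1-\sqrt\alpha}{2}\lambda,\qquad R_\infty\sim\frac{1-\alpha}{2}\lambda .
$$
An arbitrarily small power of the guessed number of modes then suffices to explain almost all of the score.

## 4 Beyond Gaussian data

The lower bound behind the first phase needs neither Gaussian data nor a limit.

**Theorem 2.** *Let the data have any distribution with finite covariance $\Sigma$, let $1\le r<\operatorname{rank}\Sigma$, and put $\kappa=\mathrm{KL}(p\,\|\,\mathcal N(0,C))$. Every $(K,r)$-mixture satisfies*
$$
\log K+\kappa\ \ge\ L_1-\tfrac12\sqrt{D\,F(p\|q)} .
$$

It gives the right threshold wherever the Gaussian score approximation holds and the spectrum is bounded.

**Corollary 3.** *Consider arbitrary data in the proportional regime, with $\lambda_1=O(1)$ and $\mathrm{FUV}(\mathcal N(0,C))\to0$. Then $\liminf\mathcal E>0$ if $R<R_1$, and $\mathcal E\to0$ if $R>R_1$.*

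## 5 Application: The cost of k-means with local PCA

Wang and Vastola fit their mixtures by running k-means and truncating the covariance of each cluster. The cells of k-means are convex, and conditioning a Gaussian on a convex set cannot increase its covariance (Brascamp and Lieb, 1976). On Gaussian data, with population covariances in each cell, this procedure therefore returns modes with $S_i\preceq\Sigma$.

**Proposition 4.** *For Gaussian data, every $(K,r)$-mixture with all $S_i\preceq\Sigma$ satisfies*
$$
\log K\ \ge\ L_\infty-\tfrac12\sqrt{F(p\|q)\operatorname{tr}C}.
$$

Consider the proportional regime with $\operatorname{tr}\Sigma=O(D)$ and $R_2<R<R_\infty$. The procedure leaves a constant fraction of the score unexplained, however the cells, weights and centers are chosen. By Theorem 1, another mixture of the same size and rank has exponentially small error.

## 6 Related work

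**Mixtures of points.** Approximating a channel output with few inputs is the resolvability problem (Wyner, 1975; Han and Verdú, 1993). Ma, Wu and Yang (2025) give sharp results on approximation by finite Gaussian location mixtures. Related entropy criteria describe memorization in diffusion models (Biroli et al., 2024; Hunt, Kamb and Ganguli, 2026). These results concern modes of rank zero. Applying soft covering to an *exact* decomposition of the data cannot beat $R_\infty$: comparing moment generating functions shows that almost every mode in such a decomposition has covariance at most $\Sigma$. Our constructions use approximate decompositions.

**Low-rank score models.** Low-rank mixtures go back to mixtures of probabilistic PCA (Tipping and Bishop, 1999), and serve as a data model for diffusion in P. Wang et al. (2024). Karimian, Mohades and Lederer (2026) bound the number of directions that a truncated sampler must retain. George and Macris (2026) study rank constraints in denoising score matching. To our knowledge, the optimal joint dependence on modes and rank has not been determined before.

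**Borrowed tools.** Pooling small eigenvalues at a common level, as in (1) with $j=1$, appears in Nikolov's (2015) work on subdeterminant maximization. Conditioning on a noisy observation is a step of stochastic localization (Eldan, 2013). That a small score error implies closeness to a reweighted mixture is also known (Niles-Weed, 2026). The positivity step in Lemma 6 reproves a known bound on the least zero of a Laguerre polynomial (see Krasikov, 2006).

## 7 Discussion

**A trade-off does not by itself imply curvature.** Modes can replace rank even for a single Gaussian, but the price is exponential. A *cheap* exchange is informative. If few low-rank modes give a small score error while $L_1$ is large, Theorem 2 turns this into a quantitative lower bound on the non-Gaussianity $\kappa$.

**Model design.** Local covariances need not be the best mode covariances. Above $R_2$, our mixture is exponentially close to the Gaussian in total variation at the chosen noise scale, and hence at all larger scales. Yet each of its modes is wider than the data along a positive fraction of directions.

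## 8 Limitations and future work

**Constants and critical rates.** We do not determine the leading constants within the phases, the best exponent in the third phase, or the behavior at $R=R_1$ and $R=R_2$.

**Real data and learned scores.** The second threshold is proved only for Gaussian data. Our error is a ratio of expectations under $p$, measured against the exact score rather than a trained network. The constructions use exponentially many modes and are not practical fitting algorithms.

## Appendix A: Detailed derivations

We use three standard facts.

**(F1)** If $g$ is Gaussian with covariance at most $bI$, then $\mathrm{KL}(\rho\|g)\le\frac b2F(\rho\|g)$, and every 1-Lipschitz function has variance at most $b$ under $g$ (Gross, 1975).

**(F2)** A polynomial $Q$ of degree at most two in a Gaussian vector satisfies $\|Q\|_4\le3\|Q\|_2$ (Janson, 1997, Ch. 5).

**(F3)** Let $A,S\succeq0$ have eigenvalues $a_1\le a_2\le\cdots$ and $s_1\ge s_2\ge\cdots$. Then $\operatorname{tr}[(AS)^j]\ge\sum_k(a_ks_k)^j$ for $j=1,2$. For invertible matrices, the log-eigenvalues of $AS$ majorize $(\log a_ks_k)_k$ (Bhatia, 1997, Sec. III.4). Convexity and continuity give the claim.

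Below, "exponentially small" means at most $e^{-cD}$ for some $c>0$ and all large $D$. In the proportional regime $\operatorname{tr}C^{-1}=\Theta(D)$, so $\mathrm{FUV}$ is of order $F/D$.

### A.1 Properties of the budgets

The function $\theta\mapsto\int\min\{1,(\lambda/\theta)^j\}\,d\nu$ decreases continuously from $\nu((0,\infty))$ to $0$. Where it equals $\alpha$ we have $\nu((0,\theta))>0$, so it is strictly decreasing there. Hence $\theta_j^*$ is unique and depends continuously on $(\nu,\alpha)$ under weak convergence. The same is true of $R_j$, because the integrand in (2), extended by zero, is bounded and continuous. Applied to the empirical spectrum, (2) equals $L_j/D$. Convergence of $L_\infty/D$ follows from convergence of quantiles.

Strict concavity of $\log(1+\lambda)$ gives $R_1>0$. Since $x^2<x$ on $(0,1)$, we have $\theta_1^*>\theta_2^*$. Also $\nu([\theta_2^*,\infty))<\alpha$, so a positive fraction of the top $r$ eigenvalues stays a fixed distance below $\theta_2^*$. The identity
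$$
L_\infty-L_j=\frac12\sum_{k\le r}\log\frac{1+\max(\lambda_k,\theta_j)}{1+\lambda_k}
$$
now gives $R_1<R_2<R_\infty$.

Fix $j$ and put $\bar\lambda_k=\max(\lambda_k,\theta_j)$. Let $A$ be diagonal in the eigenbasis of $\Sigma$, with entries $a_k>0$ given by
$$
a_k^{-j}=j\,\bar\lambda_k^{\,j-1}(1+\bar\lambda_k).
$$

**Lemma 5.** *If $S\succeq0$ has rank at most $r$, then*
$$
\log\det C-\log\det(I+S)\ \ge\ 2L_j+\operatorname{tr}[(A\Sigma)^j]-\operatorname{tr}[(AS)^j].
$$

*Proof.* The $a_k$ are nondecreasing, and the concave function $s\mapsto\log(1+s)-(a_ks)^j$ is maximal at $\bar\lambda_k$. By (F3),
$$
\log\det(I+S)-\operatorname{tr}[(AS)^j]\le\sum_{k\le r}\big[\log(1+\bar\lambda_k)-(a_k\bar\lambda_k)^j\big].
$$
All $k$ with $\lambda_k<\theta_j$, including every $k>r$, share the same $a_k$. So (1) gives $\sum_{k\le r}(a_k\bar\lambda_k)^j=\operatorname{tr}[(A\Sigma)^j]$. ∎

### A.2 Proofs of Theorem 2 and Proposition 4

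**Splitting the data into cells.** Draw $x\sim p$, then draw an index $i$ with probability $\pi_iq_i(x)/q(x)$. Given $i$, the density of $x$ is $\rho_i\propto p\,q_i/q$. Let $\bar x_i$ and $\Gamma_i$ be its mean and covariance, so that $\mathbb E\Gamma_i\preceq C$. Since $\nabla\log(\rho_i/q_i)=u:=\nabla\log(p/q)$,
$$
F(p\|q)=\mathbb EF_i,\qquad F_i:=F(\rho_i\|q_i). \tag{3}
$$
Each $\rho_i$ is smooth, with finite second moment and finite Fisher information. Integration by parts gives $\mathbb E[u(x-\bar x_i)^\top\mid i]=C_i^{-1}\Gamma_i-I$. Projecting $u$ onto the orthonormal coordinates of $\Gamma_i^{-1/2}(x-\bar x_i)$ yields
$$
F_i\ge\big\|(C_i^{-1}\Gamma_i-I)\Gamma_i^{-1/2}\big\|_{\mathrm F}^2 . \tag{4}
$$
The mutual information between $x$ and $i$ is at most $\log K$, and Gaussians maximize entropy at fixed covariance. Therefore
$$
2(\log K+\kappa)\ge\log\det C-\mathbb E\log\det\Gamma_i . \tag{5}
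$$

**Proof of Theorem 2.** Let $\gamma_1\ge\dots\ge\gamma_D$ be the eigenvalues of $\Gamma_i$. The matrix in (4) differs from $\Gamma_i^{1/2}-\Gamma_i^{-1/2}$ by $(I-C_i^{-1})\Gamma_i^{1/2}$, which has rank at most $r$. The Eckart–Young theorem and the inequality $|\gamma^{1/2}-\gamma^{-1/2}|\ge\log_+\gamma$ give $F_i\ge\sum_{k>r}(\log_+\gamma_k)^2$. Hence $\sum_{k>r}\log_+\gamma_k\le\sqrt{DF_i}$.

Take $j=1$, so that $0\prec A\preceq I$. Keep the eigenvectors of $\Gamma_i$, raise every eigenvalue below $1$ to $1$, and lower every eigenvalue with $k>r$ to $1$. The result is $I+S$ with $S\succeq0$ of rank at most $r$. Raising does not decrease $\log\det\Gamma-\operatorname{tr}A\Gamma$. Lowering decreases it by at most $\sum_{k>r}\log_+\gamma_k$. By Lemma 5,
$$
\log\det\Gamma_i-\operatorname{tr}A\Gamma_i\le\log\det C-\operatorname{tr}AC-2L_1+\sqrt{DF_i}.
$$
Average over $i$, and use $\mathbb E\Gamma_i\preceq C$, (3) and (5). ∎

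**Proof of Proposition 4.** By (4) and Cauchy–Schwarz,
$$
\log\det\Gamma_i-\log\det C_i\le\operatorname{tr}(C_i^{-1}\Gamma_i-I)\le\sqrt{F_i\operatorname{tr}\Gamma_i}.
$$
Since $S_i\preceq\Sigma$ has rank at most $r$, we have $\log\det C_i\le\log\det C-2L_\infty$. Average over $i$ and apply (5) with $\kappa=0$. ∎

### A.3 Lower bounds in Theorem 1

Theorem 2 gives $\liminf\mathcal E>0$ for $R<R_1$. It remains to prove the following for any sequence of mixtures, along any subsequence of dimensions.

- **(a)** If $\mathrm{TV}(p,q)$ stays bounded away from $1$, then $R\ge R_1$.
- **(b)** If $\mathrm{TV}(p,q)\to0$ or $F(p\|q)\to0$, then $R\ge R_2$.

**Step 1: reduction to bounded covariances.** Fix $t>0$. Let $p^y$ and $q^y$ be the posteriors of $x$ under the priors $p$ and $q$, given an observation $y=x+\sqrt t\,Z'$ with independent standard Gaussian $Z'$. Write $\hat p,\hat q$ for the corresponding densities of $y$. Then
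$$
F(p\|q)=\int\hat p(y)F(p^y\|q^y)\,dy,\qquad
\int\!\sqrt{pq}=\int\sqrt{\hat p(y)\hat q(y)}\Big(\int\!\sqrt{p^yq^y}\Big)dy .
$$
So we may choose $y$ so that $F$ does not increase, or so that the affinity $\int\sqrt{pq}$ does not decrease. The affinity tends to $1$ exactly when $\mathrm{TV}\to0$, and to $0$ exactly when $\mathrm{TV}\to1$. Whichever hypothesis we assumed therefore passes to $(p^y,q^y)$.

Conditioning replaces each covariance $B$ by $(B^{-1}+I/t)^{-1}$. Center $p^y$ and dilate space by $\sqrt{1+1/t}$. An eigenvalue $1+\lambda$ of $C$ or $C_i$ becomes $1+t\lambda/(t+1+\lambda)$. We again have Gaussian data and a $(K,r)$-mixture, now with all covariances at most $(t+1)I$. By A.1, the new thresholds tend to the old ones as $t\to\infty$. It thus suffices to treat uniformly bounded $C$ and $C_i$.

In that case, (F1) and (3) show that $F(p\|q)\to0$ implies $\mathbb E\,\mathrm{KL}(\rho_i\|q_i)\to0$. Reweight the modes by the cell probabilities. Convexity of KL and Pinsker's inequality show that the new mixture has $\mathrm{TV}\to0$. So in (b) we may assume $\mathrm{TV}(p,q)\to0$.

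**Step 2: constraints on typical modes.** Take $j=1$ for (a) and $j=2$ for (b). The matrix $A$ has bounded norm. Now draw $i\sim\pi$ and $x'\sim q_i$, and couple $x\sim p$ so that $\mathbb P(x\ne x')=\mathrm{TV}(p,q)$. Put
$$
b_i=\mathbb E\big[|A^{j/2}x'|^2\mid i\big]=\operatorname{tr}(A^jC_i)+m_i^\top A^jm_i .
$$
Each of the following has probability tending to $1$.

- $\pi_i\ge1/(KD)$, and $q(x)\le D\,p(x)$. These follow from a union bound and Markov's inequality.
- The chi-square variables $(x'-m_i)^\top C_i^{-1}(x'-m_i)$ and $x^\top C^{-1}x$ are within $D^{3/4}$ of $D$.
- $|A^{j/2}x'|$ is within $D^{1/4}$ of $\sqrt{b_i}$, and $|A^{j/2}x|$ is within $D^{1/4}$ of $\sqrt{\operatorname{tr}A^jC}$. This follows from (F1).

If also $x=x'$, then $q_i(x)\le KD^2p(x)$, and hence
$$
\log\det C-\log\det C_i\le2\log K+O(D^{3/4}),\qquad b_i=\operatorname{tr}(A^jC)+O(D^{3/4}). \tag{6}
$$
These are properties of $i$ alone. Call such an index *good*. Good indices have total weight at least $1-\mathrm{TV}(p,q)-o(1)$. By Lemma 5, they satisfy
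$$
\operatorname{tr}[(AS_i)^j]-\operatorname{tr}[(A\Sigma)^j]\ge2(R_j-R)D-o(D). \tag{7}
$$
For $j=1$, the second part of (6) bounds the left side of (7) above by $o(D)$. Under (a) a good index exists, so $R\ge R_1$.

**Step 3: the thickness of the shell.** Let $j=2$, $W(x)=x^\top Ax$, and suppose $R<R_2$. Since $C_i\succeq I$,
$$
\operatorname{Var}_{q_i}W=2\operatorname{tr}[(AC_i)^2]+4m_i^\top AC_iAm_i\ \ge\ 2\operatorname{tr}[(AS_i)^2]+4b_i-2\operatorname{tr}A^2,
$$
while
$$
\operatorname{Var}_pW=2\operatorname{tr}[(A\Sigma)^2]+4\operatorname{tr}(A^2C)-2\operatorname{tr}A^2=O(D).
$$
By (6) and (7), every good index has $\operatorname{Var}_{q_i}W\ge\operatorname{Var}_pW+4(R_2-R)D-o(D)$.

Let $\delta_i=\mathbb P(x\ne x'\mid i)$, which tends to $0$ in probability. For any real $a$, Cauchy–Schwarz and (F2) give
$$
\mathbb E[(W(x)-a)^2\mid i]\ge\mathbb E[(W(x')-a)^2\mathbf 1_{x=x'}\mid i]\ge(1-9\sqrt{\delta_i})\,\mathbb E[(W(x')-a)^2\mid i].
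$$
Good indices have weight $1-o(1)$, so the law of total variance gives
$$
\operatorname{Var}_pW\ge\mathbb E\operatorname{Var}(W(x)\mid i)\ge(1-o(1))\big(\operatorname{Var}_pW+4(R_2-R)D-o(D)\big).
$$
This contradiction proves (b). ∎

### A.4 An approximate decomposition of the chi-square law

**Lemma 6.** *Fix $0<\ell<\theta$. Let $n\to\infty$, and let $d$ be even with $d/n\to\beta\in(0,\ell^2/\theta^2)$. There is a random variable $v$, independent of $\chi^2_d$ and with $0\le v\le O(n)$, such that*
$$
\mathrm{TV}(\theta\chi_d^2+v,\ \ell\chi_n^2)\le e^{-cn}
$$
*for some $c>0$ and all large $n$.*

*Proof.* Divide by $2\ell$, and put $N=n/2$, $k=d/2$, $\tau=\theta/\ell$. Then $\lim k\tau^2/N<1$. Let $f$ be the $\mathrm{Gamma}(N)$ density and set $g=(1+\tau\partial)^kf$. Since $N-k\to\infty$, no boundary terms arise at $0$, and
$$
M(z):=\int_0^\infty e^{zv}g(v)\,dv=(1-\tau z)^k(1-z)^{-N},\qquad \operatorname{Re}z<1 .
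$$
Thus $\int g=1$, and convolving $g$ with the law of $\tau\,\mathrm{Gamma}(k)$ gives $f$. We show that $g$ is almost a probability density.

*Positivity.* Since $1+\tau\partial=\tau e^{-v/\tau}\partial\,e^{v/\tau}$, the sign of $g(v)$ is that of $h_k(w)$, where $w=(1-1/\tau)v$ and $h_m=\partial_w^m(w^{N-1}e^{-w})$. Differentiating $wh_1=(N-1-w)h_0$ gives
$$
wh_{m+1}=(N-1-m-w)h_m-mh_{m-1}.
$$
If $0<w\le(\sqrt N-\sqrt k)^2$, then $N-k-w\ge2\sqrt{kw}$. Induction then gives $h_{m+1}\ge\sqrt{k/w}\,h_m>0$ for all $m<k$. So $g>0$ on $(0,v_*]$, where
$$
v_*=\frac{\tau(\sqrt N-\sqrt k)^2}{\tau-1}=N-k\tau+\frac{(\sqrt N-\tau\sqrt k)^2}{\tau-1}\ge N-k\tau+c_0N
$$
for a constant $c_0>0$.

*The tail.* Fix a small $s>0$ and put $\tau_s=\tau(1-s)/(1-\tau s)>1$. We have $N-k\tau_s^2\ge2$ for large $N$. With $y=\omega/(1-s)$, Bernoulli's inequality $1+\tau_s^2y^2\le(1+y^2)^{\tau_s^2}$ gives
$$
|M(s+\mathrm i\omega)|=M(s)\frac{(1+\tau_s^2y^2)^{k/2}}{(1+y^2)^{N/2}}\le\frac{M(s)}{1+y^2}.
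$$
Fourier inversion gives $|g(v)|\le M(s)e^{-sv}$. Since $\log M(s)=s(N-k\tau)+O(s^2N)$,
$$
\int_{v_*}^\infty|g|\le s^{-1}\exp\big(-c_0sN+O(s^2N)\big).
$$
This decays exponentially when $s$ is small enough. Take $v$ with density proportional to $g$ on $(0,v_*]$, and undo the scaling. ∎

### A.5 Upper bounds in Theorem 1

A single PCA mode has $F=\sum_{k>r}\lambda_k^2/(1+\lambda_k)=O(D)$, so $\mathcal E=O(1)$ for every $R$. Now fix $j\in\{1,2\}$ and $R>R_j$.

**Step 1: blocks.** Choose $\theta$ slightly above $\theta_j^*$, and a grid $0<\ell_1<\dots<\ell_{B+1}=\theta$ that divides $[0,\theta]$ into intervals of length at most $\eta$. Choose the $\ell_b$ not to be atoms of $\nu$.

Every mode copies the data exactly in the eigendirections with $\lambda_k\ge\theta$. These form a common independent factor of $p$ and $q$ and cause no error. We count their rank, and otherwise work in the remaining coordinates, where $\Sigma\preceq\theta I$.

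Block $b$ consists of the $n_b$ eigendirections with $\lambda_k\in[\ell_b,\ell_{b+1})$. Keep only blocks of positive $\nu$-mass. Write $\Sigma=\Sigma'+\Sigma''$, where $\Sigma'$ equals $\ell_bI$ on each kept block and vanishes elsewhere. Then $\Sigma''\succeq0$. Assign block $b$ a rank $d_b$ and a variance $\vartheta_b$:

- For $j=1$, take $d_b=\lfloor n_b\ell_b/\theta\rfloor$ and $\vartheta_b=n_b\ell_b/d_b$, so that $\vartheta_b\to\theta$.
- For $j=2$, take $d_b$ even with $d_b/n_b\to(1-\eta)\ell_b^2/\theta^2$, and $\vartheta_b=\theta$.

The total rank divided by $D$ has limit at most $\int\min\{1,(\lambda/\theta)^j\}\,d\nu<\alpha$. The rank constraint therefore holds for large $D$.

**Step 2: a random mode $U$.** In each block, independently, choose a uniform $d_b$-dimensional subspace and give it variance $\vartheta_b$. Choose also a uniform unit vector $e_b$ in the block, orthogonal to that subspace. The center of the mode is
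$$
m_U=\zeta+\sum_b\sqrt{v_b}\,e_b,\qquad \zeta\sim\mathcal N(0,\Sigma'').
$$
Here $v_b=0$ for $j=1$, and the $v_b$ are drawn independently from Lemma 6 for $j=2$.

The determinant of $C_U$ is not random, and $\frac1{2D}\log(\det C/\det C_U)$ has a limit $R'$. By (2), $R'\to R_j$ as $\theta\downarrow\theta_j^*$ and $\eta\to0$. Fix $\theta$ and the grid so that $R'<R$.

Let $\bar q=\mathbb E_Uq_U$. A sample from $\bar q$ is $x=Y+\zeta+Z$, where the blocks $Y_b$ are independent and rotation invariant, and $|Y_b|^2\sim\vartheta_b\chi^2_{d_b}+v_b$. A sample from $p$ has the same form with $|Y_b|^2\sim\ell_b\chi^2_{n_b}$.

**Step 3: comparing $\bar q$ with $p$.** For $j=2$, Lemma 6 shows that $\mathrm{TV}(p,\bar q)$ is exponentially small.

For $j=1$, put $w_b=|Y_b|^2/(n_b\ell_b)$. Its law is $\chi^2_{d_b}/d_b$ under the mixture and $\chi^2_{n_b}/n_b$ under the Gaussian. The density of the first law of $Y$ with respect to the second is
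$$
H(Y)=\prod_bc_b\exp\Big[\frac{n_b-d_b}{2}(w_b-1-\log w_b)\Big],
$$
where $c_b\sim\sqrt{d_b/n_b}$ by Stirling's formula. So $H\ge c_1$ for a constant $c_1>0$, and
$$
\bar q\ge c_1p. \tag{8}
$$
Under the Gaussian, $Y$ given $x$ has mean $\Sigma'C^{-1}x$ and a covariance independent of $x$. We may differentiate $\bar q(x)/p(x)=\mathbb E_p[H(Y)\mid x]$, since $H$ has a locally integrable weak gradient once all $d_b>2$. This gives $\nabla\log(\bar q/p)=C^{-1}\Sigma'\,\mathbb E_{\bar q}[\nabla\log H\mid x]$. As $\|C^{-1}\Sigma'\|\le1$,
$$
|\nabla\log(\bar q/p)|^2\le\mathbb E_{\bar q}[V\mid x],\qquad
V:=|\nabla\log H|^2=\sum_b\frac{(n_b-d_b)^2}{n_b\ell_b}\,\frac{(w_b-1)^2}{w_b}. \tag{9}
$$
Under the mixture, $(w_b-1)^2/w_b$ has mean $2/(d_b-2)$. Hence $F(\bar q\|p)=O(1)$.

For both $j$, an event of exponentially small $p$-probability also has exponentially small $\bar q$-probability. For $j=2$ this is immediate. For $j=1$, suppose the $p$-probability is at most $e^{-cD}$. Choose $\delta>0$ so that $H\le e^{cD/2}$ whenever all $|w_b-1|\le\delta$. The remaining values of the $w_b$ have exponentially small probability under the mixture.

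**Step 4: finitely many modes.** Let $q$ be the equal-weight mixture of $K$ independent copies of $q_U$, and fix $R'<R''<R$. The soft-covering bound (Cuff, 2013) states that
$$
\mathbb E\,\mathrm{TV}(q,\bar q)\le\mathbb P\big(q_U(x)>e^{R''D}\bar q(x)\big)+\tfrac12\sqrt{e^{R''D}/K},\qquad x\sim q_U .
$$
It follows by discarding $q_U$ where it exceeds $e^{R''D}\bar q$ and bounding the pointwise variance of what remains. Write
$$
\log\frac{q_U}{\bar q}=\frac12\log\frac{\det C}{\det C_U}+\frac12\Big[x^\top C^{-1}x-(x-m_U)^\top C_U^{-1}(x-m_U)\Big]+\log\frac p{\bar q}.
$$
The first term is $R'D+o(D)$. The first quadratic form is chi-square under $p$. The second is chi-square under $q_U$, with the same degrees of freedom. By Step 3, for each $\varepsilon>0$ the bracket exceeds $\varepsilon D$ with exponentially small probability. By Markov's inequality, so does the last term.

Thus $\mathbb E\,\mathrm{TV}(q,\bar q)$ is exponentially small. A Gaussian tail bound and a union bound give $\max_i|m_i|^2=O(D)$ with probability tending to $1$. Fix a realization with this property and with exponentially small $\mathrm{TV}(q,\bar q)$.

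**Step 5: from densities to scores.** Let $\mu$ be either $\bar q$ or $p$. Put $\psi=\log(\mu/q)$ and $T=\tanh(\psi/2)=(\mu-q)/(\mu+q)$. Then $\mathbb E_\mu T^2\le2\,\mathrm{TV}(\mu,q)$ and $2\nabla T=(1-T^2)\nabla\psi$. Integration by parts gives
$$
F(\mu\|q)=\mathbb E_\mu\Big[T\big(T|\nabla\psi|^2-2\Delta\psi-2\nabla\log\mu\cdot\nabla\psi\big)\Big].
$$
For $\mu$ we have $\nabla\log\mu=-\mathbb E[Z\mid x]$ and $\nabla^2\log\mu=\operatorname{Cov}(Z\mid x)-I$. For $q$ we have
$$
|\nabla\log q|\le|x|+\max_i|m_i|,\qquad |\Delta\log q|\le D+\big(|x|+\max_i|m_i|\big)^2 .
$$
Since $\mathbb E_\mu|x|^4=O(D^2)$, the factor multiplying $T$ has $L^2(\mu)$ norm $O(D)$. Therefore
$$
F(\mu\|q)\le O(D)\sqrt{\mathrm{TV}(\mu,q)}. \tag{10}
$$

For $j=2$, Steps 3 and 4 make $\mathrm{TV}(p,q)$ exponentially small, and (10) does the same for $F(p\|q)$.

For $j=1$, (8) gives $\mathrm{TV}(p,q)\le1-c_1+o(1)$. By (10), $F(\bar q\|q)$ is exponentially small. Using (8) once more,
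$$
F(p\|q)\le\frac2{c_1}\big[F(\bar q\|p)+F(\bar q\|q)\big]=O(1).
$$
Together with A.3, this proves Theorem 1. ∎

### A.6 Proof of Corollary 3

Write $p_G=\mathcal N(0,C)$. By hypothesis $F(p\|p_G)=o(D)$, so (F1) gives $\kappa=o(D)$. Theorem 2 then settles the case $R<R_1$.

For $R>R_1$, let $q$ be the mixture built for $p_G$ in A.5 with $j=1$, and put $G=|\nabla\log(q/p_G)|^2$. Fix $\varepsilon>0$. Chi-square tail bounds and Cauchy–Schwarz show that $\mathbb E_{\bar q}(V-\varepsilon D/8)_+$ is exponentially small. By (9) and Jensen's inequality, so is the $\bar q$-probability that $|\nabla\log(\bar q/p_G)|^2>\varepsilon D/4$. Combining this with (10) and (8), the probability $p_G(G>\varepsilon D)$ is exponentially small.

Also $G=O(|x|^2+D)$ pointwise and $C$ is bounded, so $\mathbb E_{p_G}e^{2sG}\le e^{O(sD)}$ for small $s>0$. By Cauchy–Schwarz, some fixed $s>0$ satisfies $\mathbb E_{p_G}e^{sG}\le e^{s\varepsilon D}+1$ for all large $D$. The variational inequality for relative entropy gives
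$$
\mathbb E_pG\le\frac{\kappa+\log\mathbb E_{p_G}e^{sG}}{s}\le\varepsilon D+o(D).
$$
Since $\varepsilon$ is arbitrary, $F(p\|q)\le2F(p\|p_G)+2\,\mathbb E_pG=o(D)$. ∎
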